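# Bounded Loss per Resource in Polynomial Time for Revenue Management with Markov-Modulated Demands and Continuous Fares

Claude

*Autonomous unpublished manuscript*

When a Markov chain modulates the demand in a resource network, the fluid approximation that follows the whole history of the chain has exponential size, and the guarantees for its truncations require the chain to mix. We remove both obstacles when fares are continuously distributed. We assume that fares lie in $[0,1]$ and that, in every state and period, their densities are bounded above and each resource is also sold on its own with a fare density bounded below on $[0,1]$. A condition number $\kappa$ measures the ratio of these bounds. For every exogenous, observed Markov chain, we give a bid price policy whose total expected revenue is within $Cm$ of that of the optimal policy, where $m$ is the number of resources and $C$ depends only on $\kappa$. The loss does not grow with the horizon or the capacities, and no mixing or non-degeneracy condition is needed. For fixed $\kappa$, the running time is polynomial in the horizon and the size of the network. Unless NP $\subseteq$ BPP, no polynomial-time policy has a loss of smaller order in $m$. The proof combines a multilevel simulation method for the full-history fluid approximation, a correction of this approximation for arrival noise, and a stability estimate for its bid prices that holds up to the last period.

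## 1. Introduction

Weather, economic news and changes in taste shift the demand of many customers at once. Markov-modulated demand models capture such effects through an exogenous Markov chain that drives the request probabilities. The modulation matters most when it is persistent. Total demand then remains uncertain on the scale of its mean, and a good policy has to plan for what it will learn later.

Li, Rusmevichientong, Topaloglu and Zhang (2025) develop fluid approximations whose decisions depend on the last $\theta$ states of the chain. With $K$ stages of $T$ periods each and smallest capacity $c_{\min}$, their policy has a relative optimality gap of order $\sqrt{T\log c_{\min}/c_{\min}}$, with a constant that deteriorates as the chain mixes more slowly. The dependence on $T$ and on mixing disappears for $\theta=K$, but the linear program then has size exponential in $K$. We ask whether the full history can be used in polynomial time, and how close to the optimal policy it can bring us.

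**Main Contributions:** We answer both questions for continuously distributed fares that satisfy the two-sided density bounds in Assumption 2.1, with condition number $\kappa$. All of our positive results need this assumption. They do not cover arbitrary finite sets of fares, which Li et al. (2025) allow.

*Approximate Policy with Bounded Loss:* Our policy loses at most $Cm$ against the optimal policy, where $C$ depends only on $\kappa$. When the demand for each resource is at least of order $c_{\min}$, the performance guarantee is $1-O(1/c_{\min})$. The chain may be non-stationary, have rare or absorbing states, and move at any speed.

*Full-History Bid Prices in Polynomial Time:* We compute the bid prices of the full-history fluid approximation, with its capacity constraints replaced by a terminal penalty, to accuracy $\epsilon$. The method uses $(2n/\epsilon)^{O(\kappa\log^2\kappa)}$ simulated trajectories, where $n$ measures the demand per resource. This count does not depend on the numbers of resources and states.

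*Fluid Approximation with Capacity Shocks:* A fluid bound can exceed the optimal revenue by an amount logarithmic in the horizon (Wang and Wang 2022), so it cannot certify a bounded loss. We add exogenous capacity shocks that imitate the arrival noise of a reference policy. The resulting problem remains convex, and its value is within $Cm$ of the optimal revenue. The key step shows that the random deviations in capacity early in the horizon have a summable effect on the bid prices in all later periods.

*Fare Classes, Pricing and Hardness:* The guarantee carries over to dynamic pricing when the virtual values satisfy the density bounds, and to evenly spaced fare classes with an explicit additional loss. A loss of order $m$ is unavoidable in polynomial time unless NP $\subseteq$ BPP.

**Related Literature:** Gallego and van Ryzin (1997) and Talluri and van Ryzin (1998) obtain square-root losses from fluid approximations under independent demands. For stationary pricing problems, Jasin (2014) obtains a logarithmic loss by re-solving. Wang and Wang (2022) obtain a bounded loss against the optimal policy under smoothness and non-degeneracy conditions. For independent and identically distributed requests with continuous rewards, Li and Ye (2022), Bray (2025) and Jiang et al. (2025) give logarithmic or polylogarithmic losses against the hindsight optimum. Our assumption is a global version of the two-sided growth conditions in Li and Ye (2022). Our use of one-step Bellman errors is in the spirit of Vera et al. (2021).

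Under dependent demands, Bai et al. (2023) treat a random number of customers, and Jiang (2023) gives a guarantee of $1/(1+L)$ for Markovian arrivals when each product uses at most $L$ resources. Brown and Zhang (2022) study full-history fluid relaxations of dynamic programs with a shared signal. Closest to our algorithm, Cetin et al. (2025) and Zhang and Jaillet (2025) run gradient methods on the scenario tree and evaluate the iterates recursively, only at the nodes where they are needed. They do not need our density bounds. Their loss is $\epsilon$ per period at a cost exponential in a power of $1/\epsilon$, so their bounds do not give even a square-root loss in polynomial time.

We borrow their recursive evaluation and combine it with multilevel Monte Carlo (Giles 2008), in the manner of the multilevel Picard methods of E et al. (2019) and Beck et al. (2023). A direct application is ill-conditioned, because the capacity constraints bind at the end of the horizon. We therefore nest the method over logarithmically many epochs. Our stability proof expands around a decoupled problem, a device familiar from Meyers (1963).

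**Outline:** Section 2 gives the model and Section 3 the fluid approximations. Section 4 computes their bid prices. Section 5 states the policy and its guarantee, which Section 6 proves. Section 7 treats fare classes, pricing and hardness, and Section 8 concludes.

## 2. Problem Formulation

There are $m$ resources with positive integer capacities $c=(c_1,\ldots,c_m)$. Product $j\in\mathcal J$ uses the resources indicated by the nonzero vector $a_j=(a_{ij})\in\{0,1\}^m$, which has at most $L$ ones. There are $N$ periods. At the start of period $t$, we observe the state $S_t$ of an exogenous finite Markov chain with arbitrary transition matrices $P_t$. A model with $K$ stages of $T$ periods corresponds to $N=KT$, with identity transitions inside the stages.

At most one request arrives in a period. Given $S_t=s$, it is for product $j$ at fare $f\in[0,1]$ with density $\lambda_{jt}(f,s)$. Requests are independent given the trajectory of the chain. We write $(\alpha,F)$ for the resource vector and fare of the request, with $\alpha=0$ and $F=0$ if there is none. The optimal policy solves

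$$J_t(x,s)=\mathbb E\Big\{\max_{u\in\{0,1\}:\ \alpha u\le x}\Big[Fu+\sum_{s'}P_t(s,s')\,J_{t+1}(x-\alpha u,s')\Big]\ \Big|\ S_t=s\Big\}\tag{1}$$

with $J_{N+1}=0$, and its total expected revenue is $\mathsf{opt}=\mathbb E\,J_1(c,S_1)$. Let $\bar\lambda_{jt}(s)=\sup_f\lambda_{jt}(f,s)$.

**Assumption 2.1 (Fare Densities)** *There are $\mu\in(0,\frac12]$ and $\kappa\ge2$ such that, for every resource $i$, period $t$ and state $s$:*

*(a) some product $j$ that uses only resource $i$ has $\lambda_{jt}(f,s)\ge\mu$ for all $f\in[0,1]$;*

*(b) $L\sum_j a_{ij}\,\bar\lambda_{jt}(s)\le\kappa\mu$.*

The assumption is in force throughout. It allows discontinuous densities, and $\kappa$ need not grow with the network. For example, $\kappa$ stays bounded on hub-and-spoke networks with uniform fares when the legs have comparable traffic, local traffic is a fixed share of it, and the chain scales the demand by bounded factors.

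We use $C$ for constants that depend only on $\kappa$ and may change between occurrences. Note that $L\le\kappa$. The Euclidean norm is $\|\cdot\|$, and $\Pi=[0,1]^m$. Running times count real arithmetic operations, random samples and evaluations of $\int_q^1\lambda_{jt}(f,s)\,df$.

**Bid Price Rules:** Fix a period and a state, which we omit from the notation when they are clear. An acceptance rule, possibly randomized, has a random revenue $r$ and a random consumption vector $A$. The rule with bid prices $p\in\mathbb R^m$ has consumption $A(p)=\alpha\,\mathbf 1(F\ge\alpha\cdot p)$. Define

$$D(p)=\mathbb E\,A(p),\qquad h(p)=\mathbb E\,(F-\alpha\cdot p)^+.$$

Then $\nabla h=-D$, and the rule earns $h(p)+p\cdot D(p)$ in expectation.

Let $\beta_j$ be the average of the density of product $j$ between $a_j\cdot p$ and $a_j\cdot q$. Here the density is zero outside $[0,1]$, and we set $\beta_j=\bar\lambda_j$ if the two points coincide. We have

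$$D(p)-D(q)=B\,(q-p),\qquad B=\sum_j\beta_j\,a_ja_j^\top.\tag{2}$$

The matrix $B$ is positive semidefinite, with nonnegative entries and row sums at most $\kappa\mu$. If $p,q\in\Pi$, then $B\succeq\mu I$. Thus $h$ is convex with a $\kappa\mu$-Lipschitz gradient, and it is $\mu$-strongly convex on $\Pi$. Part (b) of the assumption also gives

$$\mathbb E\|A\|^2\le\kappa\mu m,\qquad \mathbb P\{A(p)\ne A(q)\}\le\mathbb E\|A(p)-A(q)\|^2\le\kappa\mu\|p-q\|_1.\tag{3}$$

The *gap* of a rule at $p$ is

$$\Gamma(p)=h(p)-\mathbb E\{r-p\cdot A\}=\mathbb E\{|F-\alpha\cdot p|\,\mathbf 1(A\ne A(p))\}.$$

This function is nonnegative, and its gradient $\mathbb EA-D(p)$ is $\kappa\mu$-Lipschitz. Therefore,

$$\|\mathbb EA-D(p)\|^2\le2\kappa\mu\,\Gamma(p),\qquad\text{and}\qquad\Gamma(p)\le\tfrac{\kappa\mu}2\|p-q\|^2\ \text{ if }A=A(q).\tag{4}$$

**Epochs:** We measure the remaining demand per resource by $n_t=1+\mu(N+1-t)$. Set $n=n_1$ and $\ell_t=1+\log n_t$. We have $n_t\le\frac32n_{t+1}$, and comparison with integrals gives

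$$\sum_{t=b}^N\frac{\mu}{n_t}\le\log n_b,\qquad\sum_{t=1}^N\frac{\mu}{n_t\,\ell_t^{3/2}}\le2.\tag{5}$$

For $b\le N$, let $b^+$ be the largest $t\le N+1$ with $n_b\le2n_t$. The *epoch* starting at $b$ is the nonempty set $\{b,\ldots,b^+-1\}$. We have $\mu(b^+-b)\le n_{b^+}$. If $b^+\le N$, then $n_b>2n_{b^++1}\ge\frac43n_{b^+}$. Hence $O(\log 2n)$ consecutive epochs reach the end of the horizon.

## 3. Full-History Fluid Approximations with Capacity Shocks

Li et al. (2025, Section 7) express their full-history linear program as a dynamic program in which sales take their expected values while the chain stays random. We use this form with two changes.

First, we replace the capacity constraints with the terminal reward

$$\Phi(x)=\min_{p\in\Pi}\ \{p\cdot x+\tfrac12\|p\|^2\}.$$

It vanishes for $x\ge0$ and satisfies $\Phi(x)\le m/2-\|x^-\|_1$, where $x^-$ is the negative part of $x$. Its gradient is the projection of $-x$ onto $\Pi$.

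Second, we allow exogenous shocks. A *shock model* consists of a finite Markov chain $Y_t$ that determines $S_t$, and finitely supported random vectors $\xi_t$ with $\mathbb E\{\xi_t\,|\,Y_t\}=0$. Given $Y_t$, the shock $\xi_t$, the next state $Y_{t+1}$ and the past are independent. With $V_{N+1}=\Phi$, define for $x\in\mathbb R^m$

$$V_t(x,y)=\max\Big\{\mathbb Er+\mathbb E\{V_{t+1}(x-\mathbb EA-\xi_t,\,Y_{t+1})\,|\,Y_t=y\}\Big\},\tag{6}$$

where the maximum is over the acceptance rules for the current period and state. We write $U_t(x,s)$ for the case without shocks, in which $Y_t=S_t$ and $\xi_t=0$. The following lemma shows that the remaining demand smooths these value functions.

**Lemma 3.1 (Smoothness)** *The function $V_t(\cdot,y)$ is concave, and its gradient lies in $\Pi$ and is $(1/n_t)$-Lipschitz. The rule with bid prices $p=\nabla V_t(x,y)$ attains the maximum in* (6)*, and*

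$$p=\mathbb E\{\nabla V_{t+1}(x-D(p)-\xi_t,\,Y_{t+1})\,|\,Y_t=y\}.\tag{7}$$

*Proof:* By conjugate duality (Rockafellar and Wets 1998, Proposition 12.60), a function is concave with a $(1/k)$-Lipschitz gradient in $\Pi$ if and only if it equals $\min_p\{p\cdot x+\psi(p)\}$ for a proper, closed, $k$-strongly convex $\psi$ with domain in $\Pi$. Its gradient is then the minimizer. The function $\Phi$ has this form with $k=n_{N+1}=1$.

Suppose that $V_{t+1}$ has the stated smoothness. Then $W(x)=\mathbb E\{V_{t+1}(x-\xi_t,Y_{t+1})\,|\,Y_t=y\}$ has this form with $k=n_{t+1}$ and some $\psi$. Let $p$ minimize $p\cdot x+h(p)+\psi(p)$. For every rule,

$$\mathbb Er+W(x-\mathbb EA)\le\mathbb Er+p\cdot(x-\mathbb EA)+\psi(p)\le p\cdot x+h(p)+\psi(p).$$

Since $\nabla h=-D$, the optimality condition shows that $p$ also minimizes $q\cdot(x-D(p))+\psi(q)$ over $q$. So both inequalities are tight for the rule with bid prices $p$, and $p=\nabla W(x-D(p))$. Finally, $h+\psi$ is strongly convex with modulus $\mu+n_{t+1}=n_t$, which completes the induction. ∎

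By (7), the bid prices along an optimal trajectory of (6) form a martingale.

## 4. Computing the Bid Prices

The dynamic program in (6) has an $m$-dimensional continuous state. Nevertheless, we can estimate its gradient at any one state efficiently.

**Theorem 4.1 (Computing Bid Prices)** *Under Assumption 2.1, for every shock model, period $b$, state $(x,y)$ and $\epsilon\in(0,1]$, a randomized procedure returns a finitely supported $\hat p\in\Pi$ with*

$$\mathbb E\|\hat p-\nabla V_b(x,y)\|^2\le m\epsilon^2.$$

*It uses $(2n/\epsilon)^{O(\kappa\log^2\kappa)}$ simulated trajectories of the shock model, evaluations of $D$ and operations on vectors in $\mathbb R^m$.*

We first express the optimal decisions in one epoch as the fixed point of a contraction, and then evaluate its iterates by simulation. For a random vector $Z$, write $[\![Z]\!]=(\mathbb E\|Z\|^2/m)^{1/2}$.

**Contraction within an Epoch:**

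Let $\mathcal I$ be the epoch starting at $b$, and set $\sigma=\mu|\mathcal I|\le n_{b^+}$. Let $\omega=(Y_b,\xi_b,\ldots,\xi_{b^+-1},Y_{b^+})$ be a random trajectory with $Y_b=y$, and let $\omega_t$ be its prefix ending with $Y_t$.

A *plan* $u$ assigns a vector $u(\omega_t)\in\mathbb R^m$ to each prefix with $t\in\mathcal I$. It represents consumption in units of $\mu$. Plans form a Hilbert space with norm $[\![u]\!]=[\![u(\omega_\tau)]\!]$, where $\tau$ is uniform on $\mathcal I$ and independent of $\omega$. Define

$$\langle u\rangle=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}u(\omega_t),\qquad G(w)=\nabla V_{b^+}\Big(x-\sum_{t\in\mathcal I}\xi_t-\sigma w,\ Y_{b^+}\Big),\qquad(\mathcal Pu)(\omega_t)=\mathbb E\{G(\langle u\rangle)\,|\,\omega_t\}.$$

By Lemma 3.1 and $\sigma\le n_{b^+}$, for each $\omega$ the map $G$ is the 1-Lipschitz gradient of a convex function. Averaging and conditioning do not increase $[\![\cdot]\!]$, so $\mathcal P$ is the 1-Lipschitz gradient of a convex function of the plan. Consequently, $u\mapsto u-\mathcal Pu$ is nonexpansive.

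For the period and state at the end of a prefix, let $d=D/\mu$, which takes values in $[0,\kappa]^m$. Define $\mathcal R(v)=d(q)$, where $q$ minimizes $h(q)/\mu+\frac12\|q\|^2+v\cdot q$. Equivalently, $d(q)-q=v$. For two inputs, (2) gives

$$\|v-v'\|^2=\|d(q)-d(q')\|^2+2\,(d(q)-d(q'))\cdot(q'-q)+\|q-q'\|^2\ge(1+\tfrac1\kappa)^2\,\|d(q)-d(q')\|^2.$$

Therefore $\mathcal Tu=\mathcal R(u-\mathcal Pu)$, with $\mathcal R$ applied at each prefix, is a contraction with factor $\kappa/(\kappa+1)$.

Let $p_t$ be the bid prices along the optimal trajectory from $(b,x,y)$, and let $u^*(\omega_t)=d(p_t)$. By (7), $p_t=(\mathcal Pu^*)(\omega_t)$. Hence $\mathcal Tu^*=u^*$ and $\nabla V_b(x,y)=(\mathcal Pu^*)(\omega_b)$.

**Multilevel Averages:**

Set

$$\delta=\frac1{12(\kappa+1)},\qquad\vartheta=1-6\delta,\qquad M=\lceil36/\delta^2\rceil,\qquad l_0=\Big\lceil\frac{\log(2/\delta)}{6\delta}\Big\rceil,$$

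so that $2\vartheta^{l_0}\le\delta$. Consider randomized routines $\phi_0,\ldots,\phi_l$ with a random input $\eta$, where every call uses fresh randomness, and put $\phi_{-1}=0$. Given a part $\zeta$ of the input, draw independent samples $\eta_{ki}$ from the law of $\eta$ given $\zeta$ and compute

$$\mathsf{ML}_l[\phi](\zeta)=\sum_{k=0}^l\frac1{M^{l-k+1}}\sum_{i=1}^{M^{l-k+1}}\big(\phi_k(\eta_{ki})-\phi_{k-1}(\eta_{ki})\big).$$

The conditional mean of this estimator is $\mathbb E\{\phi_l(\eta)\,|\,\zeta\}$. Suppose that $[\![\phi_k(\eta)-\phi^*(\eta)]\!]\le\gamma\vartheta^k$ for $k=-1,\ldots,l$ and some function $\phi^*$. Then $[\![\phi_k-\phi_{k-1}]\!]\le2\gamma\vartheta^{k-1}$. Adding the conditional variances and using $\vartheta\ge\frac12$, we get

$$\big[\!\big[\mathsf{ML}_l[\phi]-\mathbb E\{\phi_l\,|\,\zeta\}\big]\!\big]^2\le4\gamma^2\vartheta^{2l}\sum_{k\ge1}(M\vartheta^2)^{-k}\le\frac{32\gamma^2\vartheta^{2l}}M\le(\delta\gamma\vartheta^l)^2.\tag{8}$$

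**Proof of Theorem 4.1:**

We define an estimate $\mathsf{Bid}_l(b,x,y)$ for each level $l\ge0$. For $b=N+1$, it is $\nabla\Phi(x)$. Otherwise it is $\mathsf{Price}_l(\omega_b)$, where $\mathsf{Plan}_0=0$ and the routines are as follows.

- $\mathsf{Use}_l(\omega)$ is $\mathsf{ML}_l[\mathsf{Plan}]$, sampling the prefix $\omega_\tau$ given $\omega$.
- $\mathsf{End}_l(\omega)$ is $\mathsf{Bid}_{l+l_0}\big(b^+,\ x-\sum_{t\in\mathcal I}\xi_t-\sigma\,\mathsf{Use}_l(\omega),\ Y_{b^+}\big)$.
- $\mathsf{Price}_l(\omega_t)$ is the projection onto $\Pi$ of $\mathsf{ML}_l[\mathsf{End}]$, sampling $\omega$ given $\omega_t$.
- $\mathsf{Plan}_{l+1}(\omega_t)$ is $\mathcal R(\tilde u-\mathsf{Price}_l(\omega_t))$, where $\tilde u$ is the mean of $M$ calls to $\mathsf{Plan}_l(\omega_t)$.

Let $\gamma_l=\kappa\vartheta^l$. In the last routine, we evaluate $\mathcal R$ to Euclidean accuracy $\delta\gamma_l\sqrt m$ by gradient descent on $q$. The argument lies in $[-1,\kappa]^m$ and the objective has condition number at most $\kappa+1$, so $O(\kappa\log\kappa+l)$ steps suffice.

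*Accuracy.* We claim that $[\![\mathsf{Bid}_l(b,x,y)-\nabla V_b(x,y)]\!]\le2\gamma_l$ for all inputs. This holds at $N+1$. Assuming it at $b^+$, we show by induction on $l$ that $[\![\mathsf{Plan}_l(\omega_\tau)-u^*(\omega_\tau)]\!]\le\gamma_l$. The case $l=0$ holds because $u^*$ takes values in $[0,\kappa]^m$.

Suppose that the bound holds for all $k\le l$. Let the plan $u_k$ be the mean of $\mathsf{Plan}_k$ over its internal randomness. Both $[\![u_k-u^*]\!]$ and $[\![\mathsf{Plan}_k-u_k]\!]$ are at most $\gamma_k$. By (8), $[\![\mathsf{Use}_k-\langle u_k\rangle]\!]\le\delta\gamma_k$. The call to the next epoch has error at most $2\gamma_{k+l_0}\le\delta\gamma_k$, and $G$ is 1-Lipschitz. Therefore,

$$[\![\mathsf{End}_k-G(\langle u_k\rangle)]\!]\le2\delta\gamma_k,\qquad[\![\mathsf{End}_k-G(\langle u^*\rangle)]\!]\le2\gamma_k.$$

The second bound lets us apply (8) with $\gamma=2\kappa$, and the first bounds the bias. Since $\mathcal Pu_l$ takes values in $\Pi$, projection does not increase the error. For each $t\in\mathcal I$, we obtain

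$$[\![\mathsf{Price}_l(\omega_t)-(\mathcal Pu_l)(\omega_t)]\!]\le4\delta\gamma_l.\tag{9}$$

The mean $\tilde u$ and the evaluation of $\mathcal R$ each add an error of at most $\delta\gamma_l$. Hence

$$[\![\mathsf{Plan}_{l+1}-u^*]\!]\le6\delta\gamma_l+[\![\mathcal Tu_l-\mathcal Tu^*]\!]\le(6\delta+1-12\delta)\gamma_l=\gamma_{l+1},$$

which completes the induction on $l$. Taking $t=b$ in (9) and using $[\![G(\langle u_l\rangle)-G(\langle u^*\rangle)]\!]\le\gamma_l$ proves the claim.

*Cost.* Let $Q=32M^2$. We claim that, with $R$ epochs remaining, $\mathsf{Bid}_l$ makes at most $Q^{l+(l_0+1)R}$ routine calls, counting itself. This holds for $R=0$. For $R\ge1$, put $w=Q^{l_0+(l_0+1)(R-1)}$, so that a call to $\mathsf{Bid}_{k+l_0}$ in the next epoch costs at most $wQ^k$.

If each $\phi_k$ costs at most $w'Q^k$ with $w'\ge1$, then $\mathsf{ML}_l[\phi]$ costs at most

$$1+2w'\sum_{k=0}^lM^{l-k+1}Q^k\le5Mw'Q^l.$$

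Suppose that $\mathsf{Plan}_k$ costs at most $wQ^k$ for $k\le l$. Then $\mathsf{Use}_k$, $\mathsf{End}_k$ and $\mathsf{Price}_l$ cost at most $5MwQ^k$, $6MwQ^k$ and $30M^2wQ^l$, respectively. Thus both $\mathsf{Plan}_{l+1}$ and $\mathsf{Bid}_l$ cost at most $wQ^{l+1}$, as claimed.

Choose $l=O(\kappa\log(\kappa/\epsilon))$ with $2\gamma_l\le\epsilon$. The theorem follows from $l_0=O(\kappa\log\kappa)$, $R=O(\log2n)$ and $\log Q=O(\log\kappa)$. ∎

## 5. Approximate Policy from the Fluid Approximation

The function $U_t$ ignores the randomness of the requests. The law of this noise depends on the decisions, but we want to add it without losing convexity. We therefore take the noise from a reference process that our decisions do not affect. Every use of Theorem 4.1 below has $\epsilon=1/n$ and fresh randomness.

The *reference process* starts from $\bar x_1=c$. In period $t$, it computes an estimate $\bar p_t$ of $\nabla U_t(\bar x_t,S_t)$ and sets $\bar x_{t+1}=\bar x_t-D(\bar p_t)$. Then $Y_t=(S_t,\bar x_t,\bar p_t)$ is a finite Markov chain that we can simulate. Let

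$$\xi_t=A(\bar p_t)-D(\bar p_t),$$

where $A(\bar p_t)$ is evaluated on an independently simulated request. From now on, $V_t$ denotes the value function (6) of this shock model.

**Approximate Policy:**

- Keep virtual capacities, starting from $x_1=c$.
- In period $t$, observe $S_t$, update $Y_t$ and compute an estimate $\hat p_t$ of $\nabla V_t(x_t,Y_t)$.
- Claim the request if $F\ge\alpha\cdot\hat p_t$, and set $x_{t+1}=x_t-A(\hat p_t)$.
- Accept a claimed request if $x_{t+1}$ is nonnegative on the resources that it uses. Reject all other requests.

The actual capacities are never below the virtual ones, so the policy is feasible. Let $\mathsf{APX}$ be its total expected revenue. Our main result is the following.

**Theorem 5.1 (Bounded Loss)** *Under Assumption 2.1, there is a constant $C$ depending only on $\kappa$ such that, for every Markov chain, horizon and capacity vector,*

$$\mathsf{opt}-\mathsf{APX}\le Cm\qquad\text{and}\qquad\frac{\mathsf{APX}}{\mathsf{opt}}\ge1-\frac{C}{\min\{c_{\min},\,\mu N\}}.$$

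*Moreover, $|\mathsf{opt}-\mathbb E\,V_1(c,Y_1)|\le Cm$. The policy runs in time $(2n)^{O(\kappa\log^2\kappa)}\,\mathrm{poly}(N,m,|\mathcal J|)$, where $n=1+\mu N$.*

The expected demand for each resource is between $\mu N$ and $\kappa\mu N$. So when demand and capacity grow together, the relative gap is $O(1/c_{\min})$, whether we add stages, lengthen them or do both. The chain enters the running time only through the cost of sampling a transition. Its state may therefore record the entire past of a general modulating process.

## 6. Performance Guarantee

The proof of Theorem 5.1 has three parts. First, we bound the Bellman residuals of $V_t$ by the distance between its gradient and the reference bid prices. Second, we prove that fluid bid prices are stable up to the last period. Third, we deduce that this distance is small under both our policy and an optimal one.

We work with the *penalized problem*, in which any request may be accepted, capacities may become negative, and $\Phi(x_{N+1})$ is added to the revenue. The *benchmark policy* is an optimal policy of its dynamic program. Since $\Phi$ vanishes for $x\ge0$, the benchmark earns at least $\mathsf{opt}$.

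In the penalized problem, our policy accepts every request that it claims. In the original problem, a claimed request that is rejected has fare at most one and increases $\|x^-\|_1$ by at least one. Hence $\mathsf{APX}$ is at least the penalized revenue of our policy minus $m/2$.

We run both policies alongside the reference process. Let $\mathcal F_t$ contain everything observed up to and including $Y_t$, but not $\hat p_t$ or the request in period $t$.

**Bellman Residuals:**

For a policy with revenues $r_t$, consumptions $A_t$ and capacities $x_t$, define

$$p_t=\nabla V_t(x_t,Y_t),\qquad\rho_t=\mathbb E\{r_t+V_{t+1}(x_{t+1},Y_{t+1})\,|\,\mathcal F_t\}-V_t(x_t,Y_t).$$

Its expected penalized revenue is $\mathbb E\,V_1(c,Y_1)+\sum_t\mathbb E\rho_t$.

**Lemma 6.1 (Residuals)** *Let $\varepsilon_t=\frac{\mu}{n_t}\big(\frac m{n_t}+\|p_t-\bar p_t\|_1\big)$. Every policy satisfies $\rho_t\le C\varepsilon_t$, and our policy satisfies $\rho_t\ge-C\varepsilon_t$.*

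*Proof:* Condition on $\mathcal F_t$ and drop the index $t$. Let $W(\cdot)=\mathbb E\,V_{t+1}(\cdot,Y_{t+1})$. Let $\bar A=A(\bar p)$ be evaluated on the actual request, so that $\bar A-D(\bar p)$ has the law of $\xi_t$. Put

$$z=x-D(p)-\bar A+D(\bar p),\qquad g=\nabla W(z).$$

By Lemma 3.1, $V_t(x,Y_t)=h(p)+p\cdot D(p)+\mathbb E\,W(z)$ and $\mathbb Eg=p$. Any two values of $\bar A$ are within distance $\sqrt{2L}$, so $\|g-p\|\le\sqrt{2L}/n_{t+1}$.

Let $e=x-A-z=D(p)-D(\bar p)+\bar A-A$. By concavity and smoothness, $W(x-A)=W(z)+g\cdot e-\zeta$ with $0\le\zeta\le\|e\|^2/(2n_{t+1})$. Taking expectations gives

$$\rho=-\Gamma(p)+\mathbb E\{(g-p)\cdot(\bar A-A)\}-\mathbb E\zeta.\tag{10}$$

With $\beta=2L/n_{t+1}$, the middle term is at most $\beta\,\mathbb P\{A\ne\bar A\}$ in absolute value.

For the upper bound, $A\ne\bar A$ implies that $A\ne A(p)$ or $A(p)\ne\bar A$. The formula for $\Gamma$ and (3) give

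$$\rho\le\mathbb E\{(\beta-|F-\alpha\cdot p|)^+\,\mathbf 1(\alpha\ne0)\}+\beta\kappa\mu\|p-\bar p\|_1\le\beta^2\kappa\mu m+\beta\kappa\mu\|p-\bar p\|_1.$$

For the lower bound, we have $A=A(\hat p)$ with $\mathbb E\|\hat p-p\|^2\le m/n^2$. By (4), $\Gamma(p)\le\kappa\mu m/n^2$. By (3), each of $\mathbb P\{A\ne\bar A\}$, $\mathbb E\|A-\bar A\|^2$ and $\|D(p)-D(\bar p)\|^2$ is at most $\kappa\mu(m/n+\|p-\bar p\|_1)$. Substituting in (10) proves the bound. ∎

The trivial estimate $\|p_t-\bar p_t\|_1\le m$ already gives a logarithmic loss, which we record for later use. We regard the reference process as a third sales process, with capacities $\bar x_t$, consumption $A_t=D(\bar p_t)$ and revenue $r_t=h(\bar p_t)+\bar p_t\cdot D(\bar p_t)$.

**Lemma 6.2 (Logarithmic Loss)** *For all $x$, we have $\|\nabla V_t(x,Y_t)-\nabla U_t(x,S_t)\|_1\le Cm\sqrt{\ell_t/n_t}$. Furthermore, for our policy, the benchmark policy and the reference process, and for every $b\le N$,*

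$$\mathbb E\Big\{U_b(x_b,S_b)-\sum_{t=b}^Nr_t-\Phi(x_{N+1})\Big\}\le Cm\,\ell_b.\tag{11}$$

*Proof:* The shock $\xi_t$ has mean zero and second moment at most $\kappa\mu m$. By Lemma 3.1, subtracting it from the argument of $U_{t+1}$ lowers the expected value by an amount between zero and $\kappa\mu m/(2n_{t+1})\le\kappa\mu m/n_t$. Backward induction and (5) give

$$0\le U_t-V_t\le\kappa m\log n_t.\tag{12}$$

Omitting the state arguments, for every vector $v$ we have

$$V_t(x)+\nabla V_t(x)\cdot v-\frac{\|v\|^2}{2n_t}\le V_t(x+v)\le U_t(x+v)\le U_t(x)+\nabla U_t(x)\cdot v.$$

Choosing $v=n_t(\nabla V_t(x)-\nabla U_t(x))$ gives $\|\nabla V_t(x)-\nabla U_t(x)\|^2\le2\kappa m\ell_t/n_t$, which implies the first statement.

By Lemma 6.1, (5) and (12), our policy, started from any $(x,Y_b)$, earns at least $U_b(x,S_b)-Cm\ell_b$ in the penalized problem. The benchmark policy is optimal from every state, so it earns at least as much. This proves (11) for both policies.

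For the reference process, let $q=\nabla U_t(\bar x_t,S_t)$. Lemma 3.1 and (4) give

$$U_t(\bar x_t,S_t)-r_t-\mathbb E\{U_{t+1}(\bar x_{t+1},S_{t+1})\,|\,\mathcal F_t\}\le\frac{\kappa\mu}2\|q-\bar p_t\|^2+\frac{\|D(q)-D(\bar p_t)\|^2}{2n_{t+1}}.$$

The right side has expectation at most $C\mu m/n^2$, and these terms sum to at most $Cm$. ∎

**Stability of the Fluid Bid Prices:**

The *fluid trajectory* from capacities $x$ in period $b$ starts at $\tilde x_b=x$ and follows

$$\pi_t=\nabla U_t(\tilde x_t,S_t),\qquad\tilde x_{t+1}=\tilde x_t-D(\pi_t).$$

Arrival noise perturbs each capacity by about $\sqrt{n_b}$ during the epoch starting at $b$. Mean-square estimates alone would allow such a perturbation to change the final bid prices by a constant. To exclude this possibility, we study a linear single-resource problem in two norms.

Fix $b\le N$ and the state $S_b$, and consider the finite tree of trajectories of the chain that have positive probability. Let $\nu=\kappa\mu$. For a scalar or vector process $z$, set

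$$\|z\|_*^2=\mathbb E\|z_{N+1}\|^2+\nu\sum_{t=b}^N\mathbb E\|z_t\|^2.$$

**Lemma 6.3 (Single-Resource Response)** *Let $\chi\in[0,1]$ be a random variable on the tree. For every number $v$ and adapted scalar process $g$, there is a unique martingale $(z_b,\ldots,z_{N+1})$ with*

$$z_{N+1}=\chi\Big(v+\nu\sum_{t=b}^N(g_t-z_t)\Big).\tag{13}$$

*It is linear in $(v,g)$ and satisfies*

$$\|z\|_*\le\frac{|v|}{\sqrt{n_b}}+\Big(\nu\sum_{t=b}^N\mathbb Eg_t^2\Big)^{1/2},\qquad\mathbb E|z_{N+1}|\le\frac{|v|}{n_b}+2\sum_{t=b}^N\frac\nu{n_t}\,\mathbb E|g_t|.$$

*Proof:* Let $w_t=v+\nu\sum_{k=b}^{t-1}(g_k-z_k)$. By (13), $z_{N+1}^2\le z_{N+1}w_{N+1}$. Taking expectations and using the martingale property gives

$$\|z\|_*^2\le vz_b+\nu\sum_{t=b}^N\mathbb E\{z_tg_t\}.\tag{14}$$

Equation (13) is a square linear system in the terminal values of $z$. By (14), its homogeneous version has only the zero solution. This proves existence, uniqueness and linearity, so we may treat $v$ and $g$ separately.

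Suppose that $g=0$. Since $\mathbb Ez_t^2\ge z_b^2$, inequality (14) gives

$$(1+\nu(N+1-b))\,z_b^2\le\|z\|_*^2\le vz_b.$$

Thus $z_b=Hv$ for some $H$ with $0\le H\le\min\{1/n_b,1/\nu\}$, and $\|z\|_*\le|v|/\sqrt{n_b}$.

The same argument applies on any subtree where $g$ vanishes. There, $z_t=H_tw_t$ and $w_{t+1}=(1-\nu H_t)w_t$, with $0\le H_t\le\min\{1/n_t,1/\nu\}$ for $t\le N$. So throughout such a subtree, $z$ is zero or has the sign that $w$ has at the root of the subtree. In particular, $\mathbb E|z_{N+1}|=|z_b|\le|v|/n_b$ when $g=0$.

Now suppose that $v=0$. The first bound follows from (14) and the Cauchy–Schwarz inequality. For the second, linearity lets us assume that $\nu g$ is the indicator of one node $o$, which belongs to period $t$ and has probability $\mathbb P(o)$. We need to show that $\mathbb E|z_{N+1}|\le2\,\mathbb P(o)/n_t$.

The subtree at $o$ behaves like one without $g$ that starts from $w(o)+1$. Hence $z(o)=H_t\,(w(o)+1)$. The subtrees that branch off the path from the root to $o$ have $g=0$.

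If $z_b<0$, then $w_{b+1}>0$, so $z\ge0$ at the children off the path. The martingale property forces $z<0$ at the child on the path. Repeating this step gives $z(o)<0$ and $w(o)\ge0$, which contradicts $z(o)=H_t\,(w(o)+1)$.

Therefore $z_b\ge0$. The same induction now gives $w\le0$ and $z\ge0$ along the path, and $z\le0$ on all subtrees that branch off it. It follows that $0\le z(o)\le1/n_t$. Since $z$ does not change sign below $o$, we have $\mathbb E\,z_{N+1}^+=\mathbb P(o)\,z(o)$. Finally,

$$\mathbb E|z_{N+1}|=2\,\mathbb E\,z_{N+1}^+-z_b\le\frac{2\,\mathbb P(o)}{n_t}.\qquad∎$$

In a network, a perturbation passes from one resource to another. The next proof shows that each passage contracts the first norm and increases the second by at most a logarithmic factor.

**Proposition 6.4 (Stability)** *Let $\pi$ and $\pi'$ be the bid prices along the fluid trajectories from capacities $x$ and $x'$ in period $b$, with the same state $S_b$. For all $t\ge b$,*

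$$\mathbb E\|\pi_t-\pi_t'\|_1\le\frac{C\sqrt m\,\|x-x'\|}{\sqrt{n_b}\ \ell_b^{\,3}}.$$

*Proof:* Let $\Delta=\pi'-\pi$, which is a martingale by (7). By (2), $D(\pi_t)-D(\pi'_t)=B_t\Delta_t$ for adapted matrices $B_t$. The matrix $I-B_t/\nu$ has Euclidean operator norm at most $1-1/\kappa$ and $\ell_1$ operator norm at most 2. By the form of $\nabla\Phi$, there are random variables $\chi_i\in[0,1]$ with

$$\Delta_{i,N+1}=\chi_i\Big(x_i-x_i'-\sum_{t=b}^N(B_t\Delta_t)_i\Big).$$

Thus each coordinate of $\Delta$ solves (13), with $v$ and $g_t$ the corresponding coordinates of $x-x'$ and $(I-B_t/\nu)\Delta_t$.

Hold $B_t$ and $\chi_i$ fixed. Let $z^0$ be the coordinatewise solution of (13) for $v=x-x'$ and $g=0$. For a vector martingale $z$, let $\mathcal Kz$ be the coordinatewise solution for $v=0$ and $g_t=(I-B_t/\nu)z_t$. Then $\Delta=z^0+\mathcal K\Delta$.

Write $\|z\|_\circ=\mathbb E\|z_{N+1}\|_1$. For a martingale, $\mathbb E\|z_t\|_1\le\|z\|_\circ\le\sqrt m\,\|z\|_*$. Lemma 6.3 and (5) give

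$$\|\mathcal Kz\|_*\le(1-1/\kappa)\|z\|_*,\qquad\|\mathcal Kz\|_\circ\le4\kappa\ell_b\,\|z\|_\circ.$$

The first bound implies that $\Delta=\sum_{k\ge0}\mathcal K^kz^0$. Using both bounds and applying Lemma 6.3 to $z^0$, we get

$$\|\mathcal K^kz^0\|_\circ\le\frac{\sqrt m\,\|x-x'\|}{\sqrt{n_b}}\ \min\Big\{\frac{(4\kappa\ell_b)^k}{\sqrt{n_b}},\ \Big(1-\frac1\kappa\Big)^k\Big\}.$$

Let $k_0=\lceil3\kappa\log\ell_b\rceil$. For $k\ge k_0$, the minima sum to at most $\kappa\ell_b^{-3}$. For $k<k_0$, they sum to at most

$$\frac{k_0\,(4\kappa\ell_b)^{k_0}}{\sqrt{n_b}}\le\exp\Big(C(1+\log\ell_b)^2-\frac{\ell_b-1}2\Big)\le C\,\ell_b^{-3}.\qquad∎$$

**Tracking the Initial Fluid Solution:**

Let $\pi^1$ denote the bid prices along the fluid trajectory from $c$ in period 1. They depend only on the chain, so they provide a common point of comparison for our three processes.

**Lemma 6.5 (Tracking)** *For our policy, the benchmark policy and the reference process, and for every $t\le N$,*

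$$\mathbb E\|\nabla U_t(x_t,S_t)-\pi_t^1\|_1\le Cm\,\ell_t^{-3/2}.$$

*Proof:* Let $(x^b_t,\pi^b_t)$ be the fluid trajectory from the capacities $x_b$ of the process in period $b$. Let $\Gamma_t$ be the gap of the rule used in period $t$, conditional on $\mathcal F_t$. Define

$$\Lambda_t=U_t(x_t^b,S_t)+\pi_t^b\cdot(x_t-x_t^b).$$

Given $\mathcal F_t$, the vector $x^b_{t+1}$ is known and $A_t$ is independent of $S_{t+1}$. Lemma 3.1 therefore gives

$$\mathbb E\{r_t+\Lambda_{t+1}\,|\,\mathcal F_t\}=\Lambda_t-\Gamma_t(\pi_t^b).$$

We have $\Lambda_b=U_b(x_b,S_b)$, and $\Lambda_{N+1}\ge\Phi(x_{N+1})$ by concavity. So (11) implies that $\sum_{t\ge b}\mathbb E\,\Gamma_t(\pi_t^b)\le Cm\ell_b$.

For $b'\ge b$, the difference $x^b_{b'}-x_{b'}$ is the sum of $A_t-D(\pi^b_t)$ over $b\le t<b'$. Split each term into a martingale difference and its conditional mean. By (3), (4) and the Cauchy–Schwarz inequality,

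$$\mathbb E\|x^b_{b'}-x_{b'}\|^2\le2\kappa\mu m\,(b'-b)+4\kappa\mu\,(b'-b)\sum_{t\ge b}\mathbb E\,\Gamma_t(\pi^b_t)\le Cm\,n_b\,\ell_b.$$

From period $b'$ on, $\pi^b$ and $\pi^{b'}$ are the fluid bid prices from capacities $x^b_{b'}$ and $x_{b'}$. If $n_b\le2n_{b'}$ and $t\ge b'$, then Proposition 6.4, applied conditional on $\mathcal F_{b'}$, yields

$$\mathbb E\|\pi^b_t-\pi^{b'}_t\|_1\le Cm\,\ell_{b'}^{-5/2}.\tag{15}$$

Fix $t$. Let $b_0=1$ and $b_{k+1}=b_k^+$, and let $b_R$ be the last of these periods that does not exceed $t$. Apply (15) to consecutive members of $b_0,\ldots,b_R,t$. We have $\pi^t_t=\nabla U_t(x_t,S_t)$ and $\ell_{b_{R-k}}\ge\ell_t+k\log\frac43$. Hence

$$\mathbb E\|\pi^t_t-\pi^1_t\|_1\le Cm\sum_{k\ge0}\big(\ell_t+k\log\tfrac43\big)^{-5/2}\le Cm\,\ell_t^{-3/2}.\qquad∎$$

**Proof of Theorem 5.1:**

Consider either our policy or the benchmark policy. We compare $p_t$ with $\bar p_t$ through the three intermediate vectors $\nabla U_t(x_t,S_t)$, $\pi^1_t$ and $\nabla U_t(\bar x_t,S_t)$. Lemma 6.2, two applications of Lemma 6.5 and the accuracy of $\bar p_t$ give

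$$\mathbb E\|p_t-\bar p_t\|_1\le Cm\sqrt{\ell_t/n_t}+Cm\,\ell_t^{-3/2}+m/n\le Cm\,\ell_t^{-3/2}.$$

By (5), $\sum_t\mathbb E\,\varepsilon_t\le Cm$ for both policies. Lemma 6.1 now yields

$$\mathbb E\,V_1(c,Y_1)-Cm\le\mathsf{APX}\le\mathsf{opt}\le\mathbb E\,V_1(c,Y_1)+Cm.$$

For the ratio, consider the policy that accepts only single-resource requests with fare at least $\frac12$. For each resource, the number of such requests stochastically dominates a binomial variable $Z$ with parameters $N$ and $\mu/2$. Moreover,

$$\mathbb E\min\{c_i,Z\}\ge c_i\,\mathbb E\{1-(1-1/c_i)^Z\}\ge(1-1/e)\min\{c_i,\,\mu N/2\}.$$

Thus $\mathsf{opt}\ge m\min\{c_{\min},\mu N\}/7$, which gives the ratio.

In each period, the policy applies Theorem 4.1 once to $V_t$ and once to $U_t$. Each trajectory simulated for $V_t$ requires at most $N$ further applications to the model without shocks. Multiplying these costs gives the running time. ∎

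## 7. Fare Classes, Pricing and Hardness

**Fare Classes:**

Suppose that each product is sold in $d$ classes with fares $(k-\frac12)/d$ for $k=1,\ldots,d$. This is a special case of the request model in Li et al. (2025). We perturb each observed fare by an independent uniform variable on $[-\frac1{2d},\frac1{2d}]$ and run our policy on the perturbed fares.

**Corollary 7.1 (Fare Classes)** *If the perturbed fares satisfy Assumption 2.1, then this policy loses at most $Cm\,(1+\mu N/d^2)$ against the optimal policy of the problem with fare classes.*

*Proof:* A policy can ignore the perturbations, which have mean zero, so they do not lower the optimal revenue. In each period, our policy accepts each product above a threshold, or not at all. Only the class that contains the threshold contributes to the difference between perturbed and actual expected revenue. For product $j$, this contribution is at most $\bar\lambda_j/(8d^2)$. The total over all products and periods is at most $\kappa\mu mN/(8d^2)$, and Theorem 5.1 completes the proof. ∎

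**Dynamic Pricing:**

Suppose instead that we post prices, and that a customer interested in product $j$ buys if her valuation is at least the price. Assume that, for each product, period and state, the valuation is bounded, has a positive density on its support interval, and has a continuous, strictly increasing virtual value. By Myerson (1981), the expected revenue from a posted price is the expected virtual value of the customer multiplied by the indicator that she buys.

Treat nonnegative virtual values as fares and discard the other customers. Every pricing policy then gives an acceptance policy with at least the same expected revenue. Conversely, the thresholds of our policy can be posted as prices. Therefore, if these fares lie in $[0,1]$ and satisfy Assumption 2.1, our policy loses at most $Cm$ against the optimal pricing policy.

**Order of the Loss:**

The last result shows that the dependence on $m$ in Theorem 5.1 cannot be improved. Its instances have unit capacities and no modulation.

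**Proposition 7.2 (Hardness)** *There are constants $\kappa$ and $\delta>0$ such that, unless* NP $\subseteq$ BPP*, no randomized polynomial-time policy loses at most $\delta m/3$ on all instances that satisfy Assumption 2.1 with this $\kappa$.*

*Proof:* Consider three-dimensional matching with $m$ elements, each in at most three triples. Petrank (1994) shows that, for some $\eta\in(0,1)$, it is NP-hard to distinguish instances with $m/3$ disjoint triples from those with at most $(1-\eta)m/3$.

Set $\delta=\eta/12$, $\mu=1/((1+\delta^{-3})m)$ and $N=\lceil\delta/\mu\rceil$, so that $\delta\le\mu N\le2\delta$. Each element is a resource of capacity one and has its own product with constant density $\mu$. Each triple is a product with constant density $\delta^{-3}\mu$. There are at most $m$ triples, so the request probabilities sum to at most one. Assumption 2.1 holds with $\kappa=3+9\delta^{-3}$.

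Each triple is requested at a fare of at least $1-\delta$ with probability at least $1-e^{-1/\delta}\ge1-\delta$. In the first case, therefore, $\mathsf{opt}\ge(1-2\delta)m/3$, and a policy with the stated loss earns at least $m/3-\delta m$. In the second case, every policy earns at most $(1-\eta)m/3+2\delta m=m/3-2\delta m$ in expectation. Revenues lie in $[0,m]$, so a constant number of simulations of the policy distinguishes the two cases with high probability. ∎

## 8. Conclusions

Under two-sided bounds on the fare densities, a polynomial-time policy loses only a constant per resource against the optimal policy, for every exogenous and observed modulating chain. The result is theoretical. The exponent of the running time and the constant in the loss grow with $\kappa$, and we have not tested the method numerically.

Three questions remain. The first is whether the lower density bound can be relaxed to allow states without demand, resources that expire at different times, or connecting fares above the range of the single-resource fares. The second is whether the same guarantee holds under customer choice. The third is whether it holds when the chain is hidden or responds to the sales.
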